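\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sG}{\mathscr G}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sR}{\mathscr R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
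\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ip}[2]{\big\langle #1,#2\big\rangle}

\title{\bf A short proof of the characterization of equilibrium controls in time inconsistent mean-field linear quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of T.~Wang's characterization of open-loop equilibrium controls for linear quadratic problems with conditional mean-field dynamics. The hypotheses are the original ones: the coefficient matrices are bounded and deterministic, the inhomogeneous terms may be random, and the weights may be indefinite. Two integrations by parts give an exact formula for the cost of a spike perturbation, and both equilibrium conditions are read off from it. No mean-field backward equation and no small-time moment estimate is used. One further identity yields Wang's characterization of closed-loop representations, with a sign misprint corrected. The same identity gives uniqueness of the equilibrium when such a representation exists and an associated matrix has a bounded inverse.
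\end{abstract}

\noindent{\bf Keywords.} Mean-field linear quadratic control, time inconsistency, open-loop equilibrium, spike variation.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, let $\F=\{\cF_t\}_{t\ge0}$ be its augmented natural filtration, and write $\E_t=\E[\,\cdot\,|\cF_t]$. A controller who starts at time $t\in[0,T)$ from a square integrable, $\cF_t$-measurable state $\xi$ faces the stochastic differential equation (SDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX=\big[AX+\wt A\E_tX+Bu+\wt B\E_tu+b\big]ds\\
&\qquad\quad+\big[CX+\wt C\E_tX+Du+\wt D\E_tu+\sigma\big]dW(s),\quad s\in[t,T],\\
&X(t)=\xi,
\end{aligned}\right.
\end{equation}
and the cost
\begin{equation}\label{cost}
\begin{aligned}
J(u;t,\xi)={}&\frac12\E_t\Big\{\int_t^T\big[\ip{QX}{X}+\ip{\wt Q\E_tX}{\E_tX}+\ip{Ru}{u}+\ip{\wt R\E_tu}{\E_tu}\big]ds\\
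&+\ip{GX(T)}{X(T)}+\ip{\wt G\E_tX(T)}{\E_tX(T)}\Big\}+\ip{\gamma_1\xi+\gamma_2}{\E_tX(T)}.
\end{aligned}
\end{equation}
The state $X$ takes values in $\R^n$, the control $u$ takes values in $\R^m$, and the time variable $s$ is usually suppressed. A control that is optimal at one initial time need not remain so later. One therefore looks for an \emph{equilibrium}: a control that cannot be improved, to first order in $\e$, by a deviation on any interval $[t,t+\e)$.

Open-loop equilibria were introduced by Hu, Jin and Zhou \cite{HJZ12}, who characterized them in \cite{HJZ17} for dynamics without mean-field terms and nonnegative $Q,R,G$. Indefinite weights were treated in \cite{Wang-SDE}, and recursive costs in \cite{Hamaguchi}. Closed-loop equilibria for mean-field dynamics were studied in \cite{Yong17,Wang-closed}, and open-loop equilibria in discrete time in \cite{NZK}. For \eqref{state}--\eqref{cost}, Wang \cite[Theorem 3.1]{Wang} proved that a control is an open-loop equilibrium exactly when a first-order and a second-order condition hold. From this, the same paper derives a characterization of closed-loop representations and a uniqueness theorem. Our purpose is to give simpler proofs of these three results.

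The only earlier proof we know in this generality is that of \cite{Wang}. It attaches a mean-field backward SDE (BSDE) to each initial time, and another to each perturbation. The first is decoupled once and the second twice, on $[t+\e,T]$ and on $[t,t+\e]$. The errors are controlled by moment estimates, the two-parameter adjoint processes are compared with one-parameter processes, and the stochastic differentiation lemma of \cite{HJZ17} finishes the argument. The present proof runs as follows.

\begin{itemize}
\item The perturbation of the state is the sum of an $\cF_t$-measurable part and a conditionally centered part. In a pairing with the centered part, all $\cF_t$-measurable terms vanish. So an adjoint equation has to hold only \emph{up to such terms}, and no mean-field BSDE has to be solved.
\item The increment of a quadratic function equals its derivative at the midpoint applied to the displacement. So one computation gives the first-order and second-order terms together, exactly, as an integral over $[t,t+\e]$.
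\item The integrand already involves a one-parameter process. The characterization follows by letting $\e\downarrow0$ at its Lebesgue points.
\end{itemize}

Several ingredients are borrowed. The splitting into mean and fluctuation, with one matrix equation for each, is standard in mean-field control; see Yong \cite{Yong13}, and Basei and Pham \cite{BP} for random inhomogeneous terms. In discrete time, Ni, Zhang and Krstic \cite[Lemmas 2.2 and 2.4]{NZK} have an exact difference formula with the analogous pair of Lyapunov equations, although their adjoint equation depends on the initial time. For another alternative to the variational approach, based on partial differential equations, see Alia \cite{Alia}. The auxiliary equations in our statements are those of \cite{Wang} after a linear change of unknowns, but no result of \cite{Wang} is used in the proofs.

Section 2 contains the hypotheses and definitions. The main theorem is proved in Sections 3.1 and 3.2, and closed-loop representations are treated in Section 3.3. Section 4 proves uniqueness under an invertibility hypothesis, and Section 5 contains some closing comments.

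\section{Preliminaries}

We write $L^2_{\cF_t}$ for the square integrable, $\cF_t$-measurable random vectors. The spaces $L^2_\F$, $L^2_\F(\Omega;L^1)$ and $L^2_\F(\Omega;C)$ consist of the adapted measurable processes $f$, continuous in the last case, for which
\[
\E\int_0^T|f|^2ds,\qquad \E\Big(\int_0^T|f|\,ds\Big)^2,\qquad \E\sup_{s\le T}|f(s)|^2
\]
respectively are finite. The same symbols are used on $[t,T]$. A \emph{control} is an $\R^m$-valued element of $L^2_\F$. The following hypothesis is the one made in \cite{Wang}.

\medskip
\noindent{\bf(H1)} The matrix functions $A,\wt A,B,\wt B,C,\wt C,D,\wt D,Q,\wt Q,R,\wt R$ are deterministic, measurable and bounded. The weights $Q,\wt Q,R,\wt R$ and the constant matrices $G,\wt G$ are symmetric. Moreover $\gamma_1\in\R$, $\gamma_2\in\R^n$, $b\in L^2_\F(\Omega;L^1)$ and $\sigma\in L^2_\F$.
\medskip

As in \cite{Wang}, script letters denote sums: $\sA=A+\wt A$, and likewise $\sB,\sC,\sD,\sQ,\sR,\sG$.

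We use the standard well-posedness of linear equations (see, e.g., \cite[Section 2]{SY}). Let $a\in L^1(0,T)$ and $c\in L^2(0,T)$ be deterministic matrix functions, $f\in L^2_\F(\Omega;L^1)$ and $g\in L^2_\F$. Given a square integrable initial value, the SDE $dX=(aX+f)ds+(cX+g)dW$ has a unique solution in $L^2_\F(\Omega;C)$. Given a terminal value in $L^2_{\cF_T}$, the BSDE $dY=-(aY+cZ+f)ds+Z\,dW$ has a unique solution in $L^2_\F(\Omega;C)\times L^2_\F$. In particular \eqref{state} is uniquely solvable: one first finds $\E_tX$ from the ordinary differential equation
\begin{equation}\label{mean}
\frac{d}{ds}\E_tX=\sA\E_tX+\sB\E_tu+\E_tb,\qquad \E_tX(t)=\xi,
\end{equation}
and then solves a linear SDE. Conditional expectations of processes are taken jointly measurable, and continuous in $s$ whenever possible.

Given $x\in\R^n$ and a control $u$, let $\cX$ solve
\begin{equation}\label{diag}
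d\cX=[\sA\cX+\sB u+b]ds+[\sC\cX+\sD u+\sigma]dW,\qquad \cX(0)=x.
\end{equation}
The next two definitions are from \cite{Wang}.

\begin{definition}\label{def1}
A control $u$ is an \emph{open-loop equilibrium control} for $x$ if, for every $t\in[0,T)$ and every $\R^m$-valued $v\in L^2_{\cF_t}$,
\begin{equation}\label{equil}
\liminf_{\e\downarrow0}\frac{J(u+vI_{[t,t+\e)};t,\cX(t))-J(u;t,\cX(t))}{\e}\ge0\quad\text{a.s.}
\end{equation}
\end{definition}

For each $\e$, the numerator is defined only up to a null set. We use its version that is continuous in $\e$, which exists by Lemma \ref{exact} below.

\begin{definition}\label{def2}
Let $\Theta\in L^2(0,T;\R^{m\times n})$ be deterministic and let $\varphi\in L^2_\F$. Denote by $\cX^x$ the solution of \eqref{diag} under the feedback $u=\Theta\cX+\varphi$, and put $u^x=\Theta\cX^x+\varphi$. The pair $(\Theta,\varphi)$ is a \emph{closed-loop representation} if, for every $x\in\R^n$, the control $u^x$ is an open-loop equilibrium control for $x$.
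\end{definition}

\section{Characterizations of equilibrium controls}

Throughout this section (H1) is assumed.

\subsection{Two lemmas}

Fix $x\in\R^n$ and a control $u$. Let $P,\Pi,\Gamma$ solve the linear equations
\begin{equation}\label{ode}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q=0,&&P(T)=G,\\
&\dot\Pi+\Pi\sA+\sA^\top\Pi+\sC^\top P\sC+\sQ=0,&&\Pi(T)=\sG,\\
&\dot\Gamma+\sA^\top\Gamma=0,&&\Gamma(T)=\gamma_1I.
\end{aligned}\right.
\end{equation}
The matrices $P$ and $\Pi$ are symmetric. Let $(p,\lambda)$ and then $(\pi,\mu)$ solve the linear BSDEs
\begin{equation}\label{bsde}
\left\{\begin{aligned}
&dp=-\big[A^\top p+C^\top\lambda+P(Bu+b)+C^\top P(Du+\sigma)\big]ds+\lambda\,dW,\\
&d\pi=-\big[\sA^\top\pi+\sC^\top\lambda+\Pi(\sB u+b)+\sC^\top P(\sD u+\sigma)\big]ds+\mu\,dW,\\
&p(T)=\pi(T)=\gamma_2.
\end{aligned}\right.
\end{equation}
Finally, set
\begin{equation}\label{HS}
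\begin{aligned}
Y&=\Pi\cX+\pi,& Z&=P(\sC\cX+\sD u+\sigma)+\lambda,\\
S&=\sR+\sD^\top P\sD,\qquad& H&=\sR u+\sB^\top(Y+\Gamma\cX)+\sD^\top Z.
\end{aligned}
\end{equation}
These are just the objects needed to state the theorem. None of them depends on an initial time $t$, and $H\in L^2_\F$. The first lemma records two instances of the product rule.

\begin{lemma}\label{product}
{\rm(i)} Let $\alpha,\beta\in L^2_\F$ and $dU=[AU+Bu+b+\alpha]ds+[CU+Du+\sigma+\beta]dW$. Then $\eta=PU+p$ and $\zeta=P(CU+Du+\sigma+\beta)+\lambda$ satisfy
\[
d\eta=-\big[A^\top\eta+C^\top\zeta+QU-P\alpha-C^\top P\beta\big]ds+\zeta\,dW.
\]
{\rm(ii)} $dY=-[\sA^\top Y+\sC^\top Z+\sQ\cX]ds+[\Pi(\sC\cX+\sD u+\sigma)+\mu]dW$.
\end{lemma}

\begin{proof}
By \eqref{ode}, the drifts of $PU$ and $\Pi\cX$ are
\[
-(A^\top P+C^\top PC+Q)U+P(Bu+b+\alpha),\qquad
-(\sA^\top\Pi+\sC^\top P\sC+\sQ)\cX+\Pi(\sB u+b).
\]
Add the corresponding equation of \eqref{bsde} to each.
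\end{proof}

The second lemma is the exact formula.

\begin{lemma}\label{exact}
Let $t\in[0,T)$ and $v\in L^2_{\cF_t}$. There is a process $\rho$, independent of $\e$, with bounded paths and $\lim_{s\downarrow t}\rho(s)=0$ a.s., such that for every $\e\in(0,T-t]$,
\begin{equation}\label{formula}
J(u+vI_{[t,t+\e)};t,\cX(t))-J(u;t,\cX(t))=\int_t^{t+\e}\Ip{\E_tH+\tfrac12Sv+\rho}{v}ds\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Write $\bar f=\E_tf$, $\xi=\cX(t)$ and $w=vI_{[t,t+\e)}$, and let $X$ solve \eqref{state}. Both $\bar X$ and $\bar\cX$ solve \eqref{mean}, so $\bar X=\bar\cX$.

\emph{Step 1: splitting the increment.} Define $z$, $h$ and $y$ on $[t,T]$ by
\[
\dot z=\sA z+\sB w,\qquad h=\sC z+\sD w,\qquad dy=Ay\,ds+(Cy+h)dW,\qquad z(t)=y(t)=0.
\]
The processes $w,z,h$ are $\cF_t$-measurable. Also $\bar y=0$, since $d\bar y=A\bar y\,ds$. Consequently
\begin{equation}\label{orth}
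\E_t\ip{k}{y(s)}=0\quad\text{for all }k\in L^2_{\cF_t},\ s\in[t,T],
\end{equation}
and $X+y+z$ solves \eqref{state} with the control $u+w$. Introduce the midpoints
\[
U=X+\tfrac12y,\qquad V=\bar\cX+\tfrac12z.
\]
By \eqref{orth} the mixed term $\E_t\ip{Qz}{y}$ vanishes, so that
\begin{align*}
\tfrac12\E_t\big[\ip{Q(X+y+z)}{X+y+z}-\ip{QX}{X}\big]&=\E_t\ip{QU}{y}+\ip{QV}{z},\\
\tfrac12\big[\ip{\wt Q(\bar X+z)}{\bar X+z}-\ip{\wt Q\bar X}{\bar X}\big]&=\ip{\wt QV}{z}.
\end{align*}
The other terms of \eqref{cost} are expanded in the same way. Thus the left side of \eqref{formula} is $J_1+J_2$, where
\begin{align*}
J_1&=\E_t\Big[\int_t^T\ip{QU}{y}ds+\ip{GU(T)+\gamma_2}{y(T)}\Big],\\
J_2&=\int_t^T\big[\ip{\sQ V}{z}+\ip{\sR(\bar u+\tfrac12w)}{w}\big]ds+\ip{\sG V(T)+\gamma_1\xi+\gamma_2}{z(T)}.
\end{align*}

\emph{Step 2: the centered part.} Lemma \ref{product}(i) applies to $U$ with
\[
\alpha=\wt A\bar X+\wt B\bar u,\qquad \beta=\wt C\bar X+\wt D\bar u+\tfrac12h.
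\]
Here $\eta(T)=GU(T)+\gamma_2$, and $\bar U=\bar X=\bar\cX$ gives $\bar\zeta=\bar Z+\frac12Ph$. By It\^o's formula,
\[
d\ip{\eta}{y}=\big[\ip{\zeta}{h}-\ip{QU}{y}+\ip{P\alpha+C^\top P\beta}{y}\big]ds+\big[\ip{\zeta}{y}+\ip{\eta}{Cy+h}\big]dW.
\]
Since $\eta,y\in L^2_\F(\Omega;C)$ and $\zeta,h\in L^2_\F$, the Burkholder--Davis--Gundy inequality shows that the stochastic integral is a martingale. As $\alpha$ and $\beta$ are $\cF_t$-measurable, the last drift term disappears under $\E_t$, by \eqref{orth}. Hence
\begin{equation}\label{J1}
J_1=\int_t^T\ip{\bar\zeta}{\sC z+\sD w}ds.
\end{equation}

\emph{Step 3: the $\cF_t$-measurable part.} Put $\kappa=\bar Y+\Gamma\xi+\frac12\Pi z$ and $K=\sB^\top\Pi+\sD^\top P\sC$. Then $\kappa(T)=\sG V(T)+\gamma_1\xi+\gamma_2$. By Lemma \ref{product}(ii) and \eqref{ode},
\begin{align*}
\dot\kappa&=-\big[\sA^\top\kappa+\sC^\top(\bar Z+\tfrac12P\sC z)+\sQ V\big]+\tfrac12\Pi\sB w\\
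&=-\big[\sA^\top\kappa+\sC^\top\bar\zeta+\sQ V\big]+\tfrac12K^\top w.
\end{align*}
Integrating the derivative of $\ip{\kappa}{z}$ over $[t,T]$, we obtain
\begin{equation}\label{J2}
J_2=\int_t^T\big[\Ip{\sR(\bar u+\tfrac12w)+\sB^\top\kappa+\tfrac12Kz}{w}-\ip{\bar\zeta}{\sC z}\big]ds.
\end{equation}
When \eqref{J1} and \eqref{J2} are added, the terms $\ip{\bar\zeta}{\sC z}$ cancel. What remains is the integral of the scalar product of $w$ with
\[
\sR(\bar u+\tfrac12w)+\sB^\top\kappa+\sD^\top\bar\zeta+\tfrac12Kz=\bar H+\tfrac12Sw+Kz+\sB^\top\Gamma(\xi-\bar\cX).
\]
On $[t,t+\e]$ we have $z=z_0$, where $\dot z_0=\sA z_0+\sB v$ and $z_0(t)=0$. So \eqref{formula} holds with
\[
\rho=Kz_0+\sB^\top\Gamma(\xi-\bar\cX).
\]
The matrices $K$ and $\sB^\top\Gamma$ are bounded, while $z_0$ and $\xi-\bar\cX$ are continuous and vanish at $t$. Thus $\rho$ has the stated properties.
\end{proof}

\subsection{The case of open-loop equilibrium controls}

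We can now prove the main theorem.

\begin{theorem}[{Wang \cite[Theorem 3.1]{Wang}}]\label{main}
Suppose {\rm(H1)} holds. A control $u$ is an open-loop equilibrium control for $x\in\R^n$ if and only if $S$ and $H$, defined in \eqref{HS}, satisfy
\begin{align}
S(s)&\ge0\quad\text{for a.e. }s\in[0,T],\label{second}\\
H(s)&=0\quad\text{a.s., for a.e. }s\in[0,T].\label{first}
\end{align}
\end{theorem}

\begin{proof}
$\Longrightarrow$ Let $\|\cdot\|$ be the norm of the separable space $L^2_{\cF_T}$, and let $(\chi_j)$ be a dense sequence in it. For almost every $t\in[0,T)$, we have $H(t)\in L^2_{\cF_t}$, and $t$ is a Lebesgue point of $S$ and of all the integrable functions $s\mapsto\|H(s)-\chi_j\|$. Fix such a $t$. By the triangle inequality,
\[
\limsup_{\e\downarrow0}\frac1\e\int_t^{t+\e}\|H(s)-H(t)\|ds\le2\inf_j\|H(t)-\chi_j\|=0.
\]
The operator $\E_t$ is a contraction that fixes $H(t)$. Hence $\e^{-1}\int_t^{t+\e}\E_tH\,ds\to H(t)$ in $L^2$, and therefore almost surely along some sequence $\e_k\downarrow0$. Along this sequence, \eqref{equil} and \eqref{formula} give
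\[
\ip{H(t)}{v}+\tfrac12\ip{S(t)v}{v}\ge0\quad\text{a.s.}
\]
Outside a single null set this holds for all $v\in\mathbb Q^m$, and so for all $v\in\R^m$. This polynomial in $v$ then has a minimum at $0$, so $H(t)=0$ a.s.\ and $S(t)\ge0$.

$\Longleftarrow$ Take any $t\in[0,T)$ and $v\in L^2_{\cF_t}$. By \eqref{formula}, \eqref{second} and \eqref{first}, the quotient in \eqref{equil} is at least $-|v|\sup_{t<s\le t+\e}|\rho(s)|$, which tends to $0$ almost surely.
\end{proof}

\begin{remark}\label{dict1}
The theorem is stated in \cite{Wang} through the solutions $Y_0$, $\wh P_1$ and $(\cP_i,\mathcal L_j)$ of equations (3.4), (3.12) and (3.22) there. In the system (3.22), add the first equation to the second, add the fourth to the third, and change all signs. The result is our system for $P,\Pi,p,\pi$. Thus
\begin{gather*}
P=-\cP_1=-\wh P_1,\qquad \Pi=-(\cP_1+\cP_2),\qquad \Gamma=-\gamma_1Y_0,\\
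(p,\lambda)=-(\cP_4,\mathcal L_4),\qquad(\pi,\mu)=-(\cP_3+\cP_4,\mathcal L_3+\mathcal L_4),
\end{gather*}
and the processes $\mathcal M(s,s)$ and $\mathcal N(s)$ of \cite{Wang} are $-Y(s)$ and $-Z(s)$. Conditions \eqref{second} and \eqref{first} become
\[
\sR-\sD^\top\wh P_1\sD\ge0,\qquad \sR u-\sB^\top\big[Y_0\gamma_1\cX+\mathcal M(s,s)\big]-\sD^\top\mathcal N=0,
\]
which are exactly the second-order and first-order conditions of that paper.
\end{remark}

\begin{remark}
The argument with $(\chi_j)$ is the classical proof of Lebesgue's theorem for vector-valued functions. It takes the place of \cite[Lemma 3.4]{HJZ17}, whose proof also uses a countable dense set. Subsequences in $\e$ are used in this context in \cite[Section 5]{Hamaguchi}. Both halves of our proof remain valid if \eqref{equil} is instead required along every deterministic sequence $\e_k\downarrow0$. So the theorem does not depend on our convention about versions.
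\end{remark}

\subsection{The case of closed-loop representations}

We first write $H$ in terms of a single ordinary BSDE. Define the $\R^{2n}$-valued processes
\[
\bY=\begin{pmatrix}P\cX+p\\Y\end{pmatrix},\qquad
\bZ=\begin{pmatrix}Z\\\Pi(\sC\cX+\sD u+\sigma)+\mu\end{pmatrix}.
\]
Apply Lemma \ref{product}, taking $U=\cX$, $\alpha=\wt A\cX+\wt Bu$ and $\beta=\wt C\cX+\wt Du$ in part (i). This gives
\begin{equation}\label{stack}
\left\{\begin{aligned}
&d\bY=-[\bA\bY+\bC\bZ+\bQ\cX+\bN u]ds+\bZ\,dW,\qquad \bY(T)=\bG\cX(T)+\bg,\\
&H=\sR u+\sB^\top\Gamma\cX+\bB\bY+\bD\bZ,
\end{aligned}\right.
\end{equation}
with the bounded deterministic coefficients
\begin{gather*}
\bA=\begin{pmatrix}A^\top&0\\0&\sA^\top\end{pmatrix},\quad
\bC=\begin{pmatrix}C^\top&0\\\sC^\top&0\end{pmatrix},\quad
\bB=\begin{pmatrix}0&\sB^\top\end{pmatrix},\quad
\bD=\begin{pmatrix}\sD^\top&0\end{pmatrix},\\
\bQ=\begin{pmatrix}Q-P\wt A-C^\top P\wt C\\\sQ\end{pmatrix},\quad
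\bN=\begin{pmatrix}-P\wt B-C^\top P\wt D\\0\end{pmatrix},\quad
\bG=\begin{pmatrix}G\\\sG\end{pmatrix},\quad
\bg=\begin{pmatrix}\gamma_2\\\gamma_2\end{pmatrix}.
\end{gather*}
Given $(\Theta,\varphi)\in L^2(0,T;\R^{m\times n})\times L^2_\F$, consider
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot\bP+\bP\sA+\bA\bP+\bC\bP\sC+\bQ+\bM\Theta=0,&&\bP(T)=\bG,\\
&d\bp=-[\bA\bp+\bC\bq+\bM\varphi+\bP b+\bC\bP\sigma]ds+\bq\,dW,&&\bp(T)=\bg,
\end{aligned}\right.
\end{equation}
where $\bM=\bP\sB+\bC\bP\sD+\bN$. The first equation is linear with integrable coefficients, so it has a unique absolutely continuous solution $\bP$, with values in $\R^{2n\times n}$. The second is then a linear BSDE. Neither depends on $x$. Put
\begin{equation}\label{SL}
\bS=\sR+\bD\bP\sD,\qquad \bL=\sB^\top\Gamma+\bB\bP+\bD\bP\sC,\qquad \ell=\bB\bp+\bD(\bP\sigma+\bq).
\end{equation}
The next identity holds for every control, which lets us use it again in Section 4.

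\begin{lemma}\label{defect}
Let $x\in\R^n$, let $u$ be any control, and put $e=u-\Theta\cX-\varphi\in L^2_\F$. Then
\begin{equation}\label{Hdef}
H=(\bS\Theta+\bL)\cX+(\bS\varphi+\ell)+\bS e+\bB\wh Y+\bD\wh Z,
\end{equation}
where $(\wh Y,\wh Z)$ is the solution of
\begin{equation}\label{hat}
d\wh Y=-[\bA\wh Y+\bC\wh Z+\bM e]ds+\wh Z\,dW,\qquad\wh Y(T)=0.
\end{equation}
\end{lemma}

\begin{proof}
Set $\wh Y=\bY-\bP\cX-\bp$ and $\wh Z=\bZ-\bP(\sC\cX+\sD u+\sigma)-\bq$. This pair lies in $L^2_\F(\Omega;C)\times L^2_\F$, the diffusion coefficient of $\wh Y$ is $\wh Z$, and $\wh Y(T)=0$. By \eqref{diag}, \eqref{stack} and \eqref{ric}, the drift of $\wh Y$ is
\[
-\bA\wh Y-\bC\big[\bZ-\bP(\sC\cX+\sigma)-\bq\big]-(\bN+\bP\sB)u+\bM(\Theta\cX+\varphi)=-\bA\wh Y-\bC\wh Z-\bM e.
\]
This proves \eqref{hat}. Substituting for $\bY$ and $\bZ$ in the second line of \eqref{stack} gives $H=\bS u+\bL\cX+\ell+\bB\wh Y+\bD\wh Z$, which is \eqref{Hdef}.
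\end{proof}

Below, $\dagger$ denotes the Moore--Penrose inverse, and pointwise relations are meant for a.e.\ $s$, almost surely.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{Wang}}]\label{closed}
Suppose {\rm(H1)} holds. Let $(\Theta,\varphi)\in L^2(0,T;\R^{m\times n})\times L^2_\F$, and define $\bS,\bL,\ell$ by \eqref{ric} and \eqref{SL}. Then $(\Theta,\varphi)$ is a closed-loop representation if and only if \eqref{second} holds and
\begin{equation}\label{alg}
\bS\Theta+\bL=0,\qquad\bS\varphi+\ell=0.
\end{equation}
Moreover, \eqref{alg} is equivalent to the following: $\ell$ and the columns of $\bL$ lie in the range of $\bS$, we have $\bS^\dagger\bL\in L^2(0,T;\R^{m\times n})$ and $\bS^\dagger\ell\in L^2_\F$, and
\begin{equation}\label{pinv}
\Theta=-\bS^\dagger\bL+(I-\bS^\dagger\bS)\theta,\qquad\varphi=-\bS^\dagger\ell+(I-\bS^\dagger\bS)\psi
\end{equation}
for some $\theta\in L^2(0,T;\R^{m\times n})$ and $\psi\in L^2_\F$.
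\end{theorem}

\begin{proof}
For $u=u^x$ we have $e=0$. Hence $(\wh Y,\wh Z)=0$, and \eqref{Hdef} reads
\[
H=(\bS\Theta+\bL)\cX^x+(\bS\varphi+\ell).
\]
By Theorem \ref{main}, it suffices to show that this vanishes for every $x$ exactly when \eqref{alg} holds. Clearly \eqref{alg} is sufficient. Conversely, subtract the relations for $x$ and for $0$, and take expectations. We get $(\bS\Theta+\bL)\Phi x=0$, where $\dot\Phi=(\sA+\sB\Theta)\Phi$ and $\Phi(0)=I$. Let $x$ run through a basis of $\R^n$. Since $\Phi$ is invertible, $\bS\Theta+\bL=0$, and then $\bS\varphi+\ell=0$.

For the last assertion, recall that $\bS^\dagger\bS$ and $\bS\bS^\dagger$ are orthogonal projections, the latter onto the range of $\bS$. If \eqref{alg} holds, so do the range conditions. Moreover $\bS^\dagger\bL=-\bS^\dagger\bS\Theta$ and $\bS^\dagger\ell=-\bS^\dagger\bS\varphi$ are square integrable, and \eqref{pinv} holds with $(\theta,\psi)=(\Theta,\varphi)$. For the converse, multiply \eqref{pinv} by $\bS$.
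\end{proof}

\begin{remark}\label{dict2}
In the unknowns of \cite[(3.41)]{Wang},
\[
\bP=-\begin{pmatrix}P_1\\P_1+P_2\end{pmatrix},\qquad
\bp=-\begin{pmatrix}P_4\\P_3+P_4\end{pmatrix},\qquad
\bq=-\begin{pmatrix}\Lambda_4\\\Lambda_3+\Lambda_4\end{pmatrix},
\]
so that $\bS=\sR-\sD^\top P_1\sD$. In the arXiv version, the terms containing $Q_1,\dots,Q_4$ in (3.41) are printed with the wrong sign. This can be seen by comparison with equation (3.39) and the special case (3.51) there. With these signs corrected, that system is \eqref{ric}, and Theorem \ref{closed} is Theorem 3.2 of \cite{Wang}.
\end{remark}

\section{Uniqueness of open-loop equilibrium controls}

Uniqueness needs one more hypothesis.

\medskip
\noindent{\bf(H2)} There is a closed-loop representation $(\Theta,\varphi)$ whose matrix $\bS$ is invertible almost everywhere, with essentially bounded inverse.
\medskip

In \cite{Wang} it is assumed that $\bS\ge\delta>0$. Since $\ip{\bS v}{v}\ge\delta|v|^2$ implies $|\bS v|\ge\delta|v|$, that case is covered by (H2).

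\begin{theorem}[{cf.\ \cite[Theorem 4.1]{Wang}}]\label{unique}
Suppose {\rm(H1)} and {\rm(H2)} hold. For each $x\in\R^n$, the control $u^x$ is the only open-loop equilibrium control for $x$.
\end{theorem}

\begin{proof}
Let $u$ be an equilibrium for $x$. Then $H=0$ by Theorem \ref{main}, and \eqref{alg} holds by Theorem \ref{closed}. So \eqref{Hdef} gives $e=-\bS^{-1}(\bB\wh Y+\bD\wh Z)$, and \eqref{hat} becomes
\[
d\wh Y=-\big[(\bA-\bM\bS^{-1}\bB)\wh Y+(\bC-\bM\bS^{-1}\bD)\wh Z\big]ds+\wh Z\,dW,\qquad\wh Y(T)=0.
\]
This BSDE is linear and homogeneous with bounded coefficients, so $(\wh Y,\wh Z)=0$. Hence $e=0$, that is, $u=\Theta\cX+\varphi$. Uniqueness for the closed-loop SDE gives $\cX=\cX^x$ and $u=u^x$.
\end{proof}

\begin{remark}
The idea of subtracting the feedback expression from the adjoint process of a second equilibrium is due to Hu, Jin and Zhou \cite[Section 4]{HJZ17}, and it is also used in \cite{Wang}. In those papers the difference solves a family of equations indexed by the initial time, which calls for a further argument. Here it solves one ordinary BSDE.
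\end{remark}

\section{Concluding remarks}

The characterization of open-loop equilibria rests on the single identity \eqref{formula}. Its proof uses two features of the problem. The spike $v$ is $\cF_t$-measurable, so it acts on the centered part of the state only through the $\cF_t$-measurable process $h$. The coefficient matrices are deterministic, so they commute with $\E_t$. Random coefficient matrices are not covered here. Neither are closed-loop equilibrium strategies in the sense of \cite{Yong17,Wang-closed}, for which a deviation also changes the later values of the control.

\end{document}
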